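# Sharp Bounds on the Number of Feedback Links Needed for Structural Completeness of a Linear System with Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of feedback links for a polynomially parameterized linear system is "structurally complete" if it leaves no fixed modes for almost all parameter values. This paper bounds the size of the smallest such set when any output may be linked to any input. The system is assumed to be structurally controllable and observable, with no nonzero eigenvalue that is independent of the parameters. Suppose that changing one parameter changes the system matrix by rank at most $\rho$. For $\rho=1$, the least number of links is $\kappa_0$ or $\kappa_0+1$, where $\kappa_0$ is the larger of the least numbers of inputs and outputs needed for centralized control. For any $\rho\ge1$ and a nonsingular $m\times m$ transfer matrix, $\rho m+1$ links suffice, and this bound is attained whenever $\rho<m$. In general, $(2\rho+1)\kappa_0+\rho^2$ links suffice if the transfer matrix has rank at least $\rho$. If $\rho\ge2$ and its rank is $\rho-1$, every possible link may be needed.

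## I. Introduction

The design of a decentralized controller for a linear system

$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$

with $m$ inputs and $l$ outputs begins with deciding which outputs are to be fed back to which inputs. Each such connection is a *link*, and the set of links is the *pattern* of the controller. The eigenvalues of $A$ which no static feedback with a given pattern can move form the "fixed spectrum" of the pattern. Wang and Davison [1] showed for block diagonal patterns that a stabilizing linear time-invariant controller exists exactly when the fixed spectrum is stable. Spectrum assignment is treated in [2], and arbitrary patterns in [3].

If (1) is controllable and observable, the pattern with all $ml$ links has no fixed spectrum. The purpose of decentralization is to manage with far fewer links, so it is natural to ask how many are needed.

Since the entries of $A$, $B$ and $C$ are seldom known exactly, the question is usually posed for generic parameter values. Under Lin's assumption that the nonzero entries are independent parameters [4], the patterns which generically have no fixed spectrum were characterized in [5], [6]. Their optimization goes back at least to [7]. The joint design of inputs, outputs and links is studied in [8], where actuators and sensors may be attached to any state variables. Structurally cyclic systems with dedicated inputs and outputs are treated in [9], and the general selection problem is NP-hard [10].

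In physical models, however, one parameter usually affects several entries. Liu and Morse [11] call a parameterized multi-channel system "structurally complete" if it generically has no fixed spectrum. They give a test for polynomial parameterizations, and an explicit condition when each parameter enters linearly through a rank-one matrix. Related matroid conditions are due to Murota [12]. Among the open problems in [11] is that of finding the least number of feedback arcs which make a linearly parameterized system structurally complete.

This paper studies that problem for polynomial parameterizations. The system is assumed to be structurally controllable and observable, and to have no nonzero eigenvalue which is independent of the parameters. The answer is then governed by the largest rank $\rho$ of the change in the system matrix caused by changing one parameter.

- If $\rho=1$, which includes the linear parameterizations of [11], the problem separates up to one link into the selection of actuators and the selection of sensors for *centralized* control. In particular, a square system can always be controlled by single loops and at most one cross link.
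- If the transfer matrix is $m\times m$ and nonsingular, and $1\le\rho<m$, the worst case is exactly $\rho m+1$ links.
- For general transfer matrices, the separation holds up to a factor of order $\rho$ and an additive term $\rho^2$, provided the rank is at least $\rho$. For $\rho\ge2$, it can fail completely when the rank is $\rho-1$.

These results rest on one fact: a fixed eigenvalue which depends on the parameters can only be caused by a complementary subsystem whose transfer matrix has rank less than $\rho$. For linear parameterizations this is essentially Theorem 2 of [11]. The other borrowed tools are the rank test of Anderson and Clements [13] and the nullity theorem [14]. The graph argument for $\rho=1$ is a constrained version of the strong connectivity augmentation of Eswaran and Tarjan [15], and uses the familiar device of merging two cycles by exchanging two arcs.

Section II formulates the problem, and Section III introduces the algebraic and graphical notions used later. The results are stated in Section IV and proved in Section V.

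## II. Problem Formulation

Let $n\ge1$, and let the entries of $A_{n\times n}$, $B_{n\times m}$ and $C_{l\times n}$ be real polynomials in independent parameters $p=(p_1,\dots,p_q)$. Write

$$S(p)\triangleq\begin{bmatrix}A(p)&B(p)\\ C(p)&0\end{bmatrix}.$$

For an integer $\rho\ge1$, the system has *dependence rank at most $\rho$* if

$$\operatorname{rank}\big(S(p)-S(p')\big)\le\rho \tag{2}$$

whenever $p$ and $p'$ differ in only one coordinate. A complex number is a *constant eigenvalue* if it is an eigenvalue of $A(p)$ for every $p$. The following assumptions will be used.

**(A1)** The system is structurally controllable and structurally observable.

**(A2)** There is no constant eigenvalue other than possibly $0$.

Assumption (A1) is necessary for any pattern to be free of fixed eigenvalues. Assumption (A2) holds whenever $A(p)$ is nilpotent for some $p$.

For example, let $S(p)=\sum_\alpha p_\alpha S_\alpha$. Then (A2) holds, and (2) holds with $\rho=\max_\alpha\operatorname{rank}S_\alpha$. The *linear parameterizations* of [11] are those in which each $S_\alpha$ has rank one. Lin's assumption is the further special case in which each $S_\alpha$ has a single nonzero entry.

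Products of parameters are also allowed. A mass-spring-damper network, parameterized by its reciprocal masses and its spring and damper constants, has dependence rank one and satisfies (A2). The two identical coupled pendulums used in [11] to motivate polynomial parameterizations satisfy (A2) and have dependence rank at most two.

Let $\mathbf m\triangleq\{1,\dots,m\}$ and $\mathbf l\triangleq\{1,\dots,l\}$. A *pattern* $\mathcal F$ is a set of links $y_j\to u_i$. Its *fixed spectrum* at $p$ is the intersection of the spectra of $A(p)+B(p)FC(p)$ over all real $F$ whose $ij$th entry is zero unless $y_j\to u_i$ is in $\mathcal F$. The pattern is *structurally complete* if its fixed spectrum is empty for some $p$.

A pattern is *multi-channel* if it arises by partitioning all inputs and outputs into channels, each with at least one input and one output, and linking every output to every input of its own channel. A *pairing* is a multi-channel pattern in which each channel has exactly one input and one output.

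Let $\kappa$ be the least number of links in a structurally complete pattern. Let $m^*$ be the least number of inputs from which the system is structurally controllable, and $l^*$ the least number of outputs from which it is structurally observable. A structurally complete pattern must use at least $m^*$ inputs and $l^*$ outputs, so

$$\kappa\ \ge\ \kappa_0\triangleq\max\{m^*,l^*\}. \tag{3}$$

The number $\kappa_0$ does not involve decentralization at all. The problem of interest is to determine by how much $\kappa$ can exceed it, and to construct patterns which meet the resulting bounds.

## III. Preliminaries

Let $\mathbb K$ be the field of real rational functions of $p$, and let $\overline{\mathbb K}$ be its algebraic closure. Unless a value of $p$ is specified, $A$, $B$ and $C$ are regarded as matrices over $\mathbb K$, and eigenvalues are taken in $\overline{\mathbb K}$. Ranks are therefore generic ranks. Assumption (A1) says that $(C,A,B)$ is a minimal realization over $\mathbb K$ of

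$$G(s)\triangleq C(sI-A)^{-1}B.$$

Assumption (A2) says that every nonzero eigenvalue of $A$ is transcendental over $\mathbb R$.

For $X\subset\mathbf m$ and $Y\subset\mathbf l$, write $\bar X$ and $\bar Y$ for their complements. Let $B_X$ consist of the columns of $B$ indexed by $X$, let $C_Y$ consist of the rows of $C$ indexed by $Y$, and put

$$G_{Y,X}\triangleq C_Y(sI-A)^{-1}B_X,\qquad P_{X,Y}(\lambda)\triangleq\begin{bmatrix}\lambda I-A&B_X\\ C_Y&0\end{bmatrix}.$$

The pair $(X,Y)$ is a *cut* of $\mathcal F$ if $\mathcal F$ has no link from an output in $\bar Y$ to an input in $\bar X$. The *rank* of the cut is the rank of $G_{Y,X}$ over $\mathbb K(s)$. The cut is *proper* if $\bar X$ and $\bar Y$ are both nonempty.

The pair $(X,Y)$ is *deficient at $\lambda$* if $\operatorname{rank}P_{X,Y}(\lambda)<n$. This can happen only when $\lambda$ is an eigenvalue of $A$. Under (A1), the Hautus test shows that every deficient cut is proper.

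The *loop graph* $\mathbb G_{\mathcal F}$ is the directed graph with vertices $u_1,\dots,u_m,y_1,\dots,y_l$. Its arcs are the links of $\mathcal F$, together with an arc $u_i\to y_j$ whenever the $ji$th entry of $G$ is nonzero. A strongly connected component is *cyclic* if it contains a cycle.

## IV. Main Results

The first theorem locates the fixed eigenvalues of a system with dependent parameters. The other three bound $\kappa$ for general systems, for square nonsingular systems, and for systems of dependence rank one.

**Theorem 1.** *Suppose the system has dependence rank at most $\rho$ and satisfies (A2). A pattern is structurally complete if and only if none of its cuts is deficient at $0$, and none of its cuts of rank less than $\rho$ is deficient at a nonzero eigenvalue of $A$.*

*Remark 1.* For $\rho=1$, only cuts with $G_{Y,X}=0$ matter away from the origin. For such a cut, the controllable space of $(A,B_X)$ lies in the unobservable space of $(C_Y,A)$, and the cut is deficient at some eigenvalue exactly when this inclusion is proper. Thus Theorem 1 contains Theorem 2 of [11].

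**Theorem 2.**

*(i) Suppose the system has dependence rank at most $\rho$ and satisfies (A1) and (A2). If $\operatorname{rank}G\ge\rho$, then*

$$\kappa\le\rho\,(m^*+l^*+\rho)+\min\{m^*,l^*\}\le(2\rho+1)\kappa_0+\rho^2.$$

*(ii) Whenever $2\le\rho\le\min\{m,l\}+1$, there is a system of dependence rank at most $\rho$, satisfying (A1) and (A2), for which $\operatorname{rank}G=\rho-1$ and $\kappa=ml$.*

**Theorem 3.**

*(i) Suppose the system has dependence rank at most $\rho$ and satisfies (A1) and (A2). If $l=m$ and $G$ is nonsingular, then*

$$\kappa\le\rho m+1.$$

*(ii) Whenever $1\le\rho<m$, there is such a system with $\kappa_0=m$ and $\kappa=\rho m+1$.*

*Remark 2.* In the systems of Theorems 2(ii) and 3(ii), every nonzero entry is a single parameter, and no parameter occurs more than $\rho$ times. Thus allowing each parameter to occur just twice is enough to rule out any decentralization.

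*Remark 3.* Suppose that, in addition to the hypotheses of Theorem 3(i), $S(p)$ is generically nonsingular. Then for *any* numbering of the inputs and outputs, the pattern which links each $y_j$ to $u_j,u_{j+1},\dots,u_{j+\rho}$, with indices modulo $m$, is structurally complete. This pattern depends only on $m$ and $\rho$.

**Theorem 4.** *Consider systems of dependence rank at most one which satisfy (A1) and (A2).*

*(i) Every such system satisfies $\kappa_0\le\kappa\le\kappa_0+1$. More precisely, given any $m'$ inputs from which it is structurally controllable and any $l'$ outputs from which it is structurally observable, there is a structurally complete pattern with at most $\max\{m',l'\}+1$ links among them.*

*(ii) If $B$ has no zero column, $C$ has no zero row, and $\min\{m,l\}\ge3$, then the least number of links in a structurally complete multi-channel pattern is either $\max\{m,l\}$ or $\max\{m,l\}+1$.*

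*(iii) Under Lin's assumption and with $m=l$, it is NP-complete to decide whether the smaller value in (ii) is attained, that is, whether there is a structurally complete pairing.*

*Remark 4.* Part (ii) solves the design problem of [11] to within one link when all inputs and outputs are to be assigned to channels and $\min\{m,l\}\ge3$. Part (iii) shows that no polynomial-time algorithm can close the gap unless P $=$ NP. If inputs and outputs may be left unused and $\min\{m^*,l^*\}\ge3$, then (ii) applied to smallest sets of inputs and outputs gives channels with at most $\kappa_0+1$ links in total.

*Remark 5.* Once the inputs and outputs are chosen, the constructions in Theorem 4 take polynomial time, given the zero pattern of $G$ and the two index sets of Lemma 3 below. The dimension of the controllable space is a nondecreasing submodular function of the input set, so greedy selection uses at most $(1+\ln n)m^*$ inputs [16], and similarly for outputs. Given the generic ranks involved, one therefore obtains a structurally complete pattern with at most $(1+\ln n)\kappa+1$ links.

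*Remark 6.* Assumption (A2) cannot be dropped. If the repeated parameters in the example for Theorem 2(ii) are replaced by distinct nonzero constants, the dependence rank becomes one, and the same proof gives $\kappa=ml$.

To see why the extra link in Theorem 4 arises, consider a minimal realization of

$$G(s)=\begin{bmatrix}\dfrac1s&0\\[2mm] \dfrac{s}{s^2-p_1}&\dfrac{s}{s^2-p_2}\end{bmatrix}$$

in which $p_1$ and $p_2$ each occur once. Here $\kappa_0=2$. The pairing $y_1\to u_1$, $y_2\to u_2$ leaves $\pm\sqrt{p_1}$ fixed, and the other pairing leaves $0$ fixed. Adding $y_2\to u_1$ to the first pairing removes all fixed eigenvalues, so $\kappa=3$. A multi-channel pattern needs all four links, which explains the condition $\min\{m,l\}\ge3$ in part (ii).

## V. Analyses

### A. Proof of Theorem 1

The following is the matrix form of the test of Anderson and Clements.

**Proposition 1** [13]. *Let $M$ be a complex $n\times n$ matrix, let $b_1,\dots,b_t$ be complex columns, and let $c_1,\dots,c_t$ be complex rows. The polynomial $\det(M-\sum_k f_kb_kc_k)$ in $f_1,\dots,f_t$ is zero if and only if for some $\mathcal S\subset\{1,\dots,t\}$,*

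$$\operatorname{rank}\begin{bmatrix}M&(b_k)_{k\in\mathcal S}\\ (c_k)_{k\notin\mathcal S}&0\end{bmatrix}<n.$$

The field $\overline{\mathbb K}$ is algebraically closed, has characteristic zero, and has the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$, so Proposition 1 holds over $\overline{\mathbb K}$ as well.

Given a pattern $\mathcal F$, let $F$ have a separate indeterminate for each link and zeros elsewhere, and put

$$\chi_{\mathcal F}(s)\triangleq\det(sI-A-BFC).$$

**Lemma 1.** *For $\lambda\in\overline{\mathbb K}$, the polynomial $\chi_{\mathcal F}(\lambda)$ in the gains is zero if and only if some cut of $\mathcal F$ is deficient at $\lambda$. The pattern is structurally complete if and only if there is no such $\lambda$. In that case its fixed spectrum is empty for almost all $p$.*

**Proof of Lemma 1:** Apply Proposition 1 with one term for each link. Given a set $\mathcal S$ of links, let $X$ be the set of inputs of the links in $\mathcal S$, and let $Y$ be the set of outputs of the remaining links. Then $(X,Y)$ is a cut, and the matrix in Proposition 1 has the same rank as $P_{X,Y}(\lambda)$. Conversely, given a cut $(X,Y)$, let $\mathcal S$ be the set of links ending in $X$. The matrix in Proposition 1 then has rank at most that of $P_{X,Y}(\lambda)$. This proves the first statement.

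Regard $\chi_{\mathcal F}$ as a polynomial in the gains with coefficients in $\mathbb R[p][s]$. The fixed spectrum at a given $p$ is the set of common roots of these coefficients. Let $d(s)$ be their monic greatest common divisor in $\mathbb K[s]$.

If $d=1$, a Bézout identity shows that there is no common root for $p$ outside a proper algebraic set. Suppose $d\ne1$. Since $d$ divides the monic polynomial $\det(sI-A)$, Gauss's lemma puts $d$ in $\mathbb R[p][s]$. Being monic, it divides all the coefficients in that ring. The fixed spectrum is then nonempty for every $p$. ∎

**Lemma 2.** *If the system has dependence rank at most $\rho$, and $\lambda\in\overline{\mathbb K}$ is transcendental over $\mathbb R$, then for all $X$ and $Y$,*

$$\operatorname{rank}P_{X,Y}(\lambda)\ \ge\ n+\operatorname{rank}G_{Y,X}-\rho.$$

**Proof of Lemma 2:** By the exchange property of transcendence bases, there is an index $\alpha$ such that $\lambda$ and the $p_\beta$, $\beta\ne\alpha$, are algebraically independent over $\mathbb R$. In $P_{X,Y}(\lambda)$, replace the argument $p_\alpha$ of $A$, $B$ and $C$ by a new indeterminate, while keeping $\lambda$ unchanged. Call the resulting matrix $P'$.

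The frequency and the $q$ parameters in $P'$ are algebraically independent. Taking the Schur complement of its upper left block therefore gives

$$\operatorname{rank}P'=n+\operatorname{rank}G_{Y,X}.$$

Condition (2) is a set of polynomial identities, so it remains valid for indeterminates. Up to the signs of rows and columns, $P'-P_{X,Y}(\lambda)$ is a submatrix of a difference of the form in (2). Its rank is thus at most $\rho$, and the inequality follows. ∎

**Proof of Theorem 1:** By (A2), every nonzero eigenvalue is transcendental over $\mathbb R$. By Lemma 2, a cut of rank at least $\rho$ cannot be deficient at such an eigenvalue. The theorem now follows from Lemma 1. ∎

### B. Proof of Theorem 2

Two lemmas are needed. Lemma 3 deals with the eigenvalue $0$, and Lemma 4 supplies the examples.

**Lemma 3.** *Assume (A1), and let $r\triangleq n-\operatorname{rank}A$. There are sets $I_0\subset\mathbf m$ and $J_0\subset\mathbf l$, each of size $r$, with the following property. If $\mathcal F$ contains $r$ links which match $J_0$ with $I_0$ in any order, then no cut of $\mathcal F$ is deficient at $0$, and each of these $r$ links lies on a cycle of $\mathbb G_{\mathcal F}$.*

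**Proof of Lemma 3:** The case $r=0$ is clear. Otherwise, let the rows of $L$ and the columns of $N$ be bases of the left and right kernels of $A$. By (A1), both $LB$ and $CN$ have rank $r$. Choose $I_0$ and $J_0$ so that $LB_{I_0}$ and $C_{J_0}N$ are nonsingular.

It suffices to consider the pattern which consists only of the $r$ links. For this pattern $LBFCN$ is nonsingular, and

$$\det(A+\varepsilon BFC)=c\,\varepsilon^r\det(LBFCN)+O(\varepsilon^{r+1})$$

for some nonzero $c\in\mathbb K$. Hence $\chi_{\mathcal F}(0)\ne0$, and Lemma 1 gives the first claim.

If any one of the $r$ gains is set to zero, then $A+BFC$ has rank at most $n-1$. Thus $\chi_{\mathcal F}$ depends on each gain. On the other hand,

$$\chi_{\mathcal F}(s)=\det(sI-A)\,\det\begin{bmatrix}I&-F\\-G&I\end{bmatrix},$$

and the last determinant involves only those arcs of $\mathbb G_{\mathcal F}$ which lie on cycles. ∎

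In the examples, each occurrence of $*$ denotes a new parameter which appears nowhere else. A *hub system* has three kinds of scalar states.

- A *source* $z$ obeys $\dot z=\theta z+*u_i$ for some $i$. Its *tuning* $\theta$ is a parameter or zero. Different sources have different tunings.
- An *absorber* $w$ belongs to one hub $h$ and obeys $\dot w=\theta w+*h$, where $\theta$ is the tuning of some source. Absorbers of the same hub have different tunings.
- A *hub* $h$ obeys $\dot h=*h+\sum *w+v$, where the sum is over its absorbers. Here $v$ is a nonempty sum of terms $*z$ or $*u_i$, and the sources and inputs in this sum are said to *feed* $h$.

Each output is a sum of terms $*h$ or $*w$, and is said to *read* the states in the sum.

**Lemma 4.** *A hub system satisfies (A1) and (A2) if the following conditions hold.*

*(a) For each hub, some output reads the hub or one of its absorbers.*

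*(b) Each source $z$ feeds a hub which either is read and has no absorber with the tuning of $z$, or has an absorber with that tuning which is read.*

**Proof of Lemma 4:** Since $A(0)=0$, (A2) holds. The matrix $A$ is block triangular, with one diagonal block for each source and one for each hub together with its absorbers. The eigenvalues of a hub block are the solutions of an equation

$$\gamma=s-\sum_k\frac{c_k}{s-\theta_k}.$$

Here $\gamma$ is the diagonal parameter of the hub, the $\theta_k$ are the tunings of its absorbers, and the $c_k$ are nonzero. Each solution is transcendental over the field generated by all parameters other than $\gamma$. It is therefore a simple solution, and differs from all tunings and from the eigenvalues of the other hub blocks. Thus all eigenvalues of $A$ are simple.

The nonzero entries of $B$ and $C$ are independent parameters which do not occur in $A$. By the Hautus test, it suffices to show that each left eigenvector is nonzero at a state driven directly by an input, and that each right eigenvector is nonzero at a state which is read.

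For an eigenvalue of a hub block, the left eigenvector is nonzero at the hub and at every source which feeds it. The right eigenvector is nonzero at the hub and at all its absorbers, so (a) applies.

For the tuning $\theta$ of a source $z$, both eigenvectors are nonzero at $z$. Consider the right eigenvector at a hub fed by $z$. If the hub has an absorber with tuning $\theta$, the eigenvector vanishes at the hub and is nonzero at that absorber. Otherwise it is nonzero at the hub. So (b) applies. ∎

**Proof of Theorem 2:** (i) Choose a nonsingular $\rho\times\rho$ submatrix $G_{Y_0,X_0}$. Retain only the inputs in $X_0$ and in a smallest set from which the system is structurally controllable. Likewise, retain only the outputs in $Y_0$ and in a smallest set from which it is structurally observable. The resulting system satisfies the same hypotheses and has at most $m^*+\rho$ inputs and $l^*+\rho$ outputs.

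Link each output in $Y_0$ to every retained input, and link every retained output to each input in $X_0$. This takes at most

$$\rho(m^*+\rho)+\rho(l^*+\rho)-\rho^2=\rho(m^*+l^*+\rho)$$

links. Add the $r$ links of Lemma 3. The Hautus test at $0$ gives $r\le\min\{m^*,l^*\}$.

Let $(X,Y)$ be a proper cut of this pattern in the retained system. Some input lies outside $X$, so $Y_0\subset Y$. Some output lies outside $Y$, so $X_0\subset X$. The cut therefore has rank at least $\rho$. By Theorem 1 and Lemma 3, the pattern is structurally complete.

(ii) Construct a hub system as follows. For each $a=(i,j)\in\mathbf m\times\mathbf l$, take a source $z_a$ driven by $u_i$, whose tuning is a parameter $\theta_a$. Take $\rho-1$ hubs $h_1,\dots,h_{\rho-1}$, and give each hub $h_k$ an absorber $w_{a,k}$ with tuning $\theta_a$ for every $a$. All sources feed $h_1$, and all inputs feed each of the other hubs. The outputs are

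$$y_j=\sum_{i\in\mathbf m}*\,w_{(i,j),1}+\sum_{k=2}^{\rho-1}*\,h_k.$$

Each $\theta_a$ occurs $\rho$ times, and Lemma 4 applies. Each hub contributes a rank-one term to $G$. For $k\ge2$, the column and row directions of this term consist of independent parameters. Since $\rho-1\le\min\{m,l\}$, it follows that $\operatorname{rank}G=\rho-1$.

Fix $a=(i,j)$, and let $X=\mathbf m\setminus\{i\}$ and $Y=\mathbf l\setminus\{j\}$. Vectors in the kernel of $P_{X,Y}(\theta_a)$ can be constructed as follows. Choose $z_a$ and the $m-1$ inputs in $X$ freely, and solve for the other sources. Set all hubs to zero, and also all absorbers whose tuning is not $\theta_a$. Finally, choose $w_{a,k}$ to satisfy the equation of $h_k$. Every output in $Y$ is then zero.

The kernel thus has dimension at least $m$, while the matrix has $n+m-1$ columns. So $(X,Y)$ is deficient at $\theta_a$. It is a cut of every pattern which omits $y_j\to u_i$. By Lemma 1, all $ml$ links are needed. ∎

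### C. Proof of Theorem 3

The rows of $G^{-1}$ are indexed by inputs and its columns by outputs. The nullity theorem [14] states that

$$\operatorname{rank}G_{Y,X}=|X|-|\bar Y|+\operatorname{rank}\,(G^{-1})_{\bar X,\bar Y}. \tag{4}$$

Indeed, the kernels of both submatrices can be identified with the space of pairs $(u,Gu)$ in which $u$ is supported on $X$ and $Gu$ is supported on $\bar Y$.

Indices in the proof of part (i) are taken modulo $m$. If $Z$ is a nonempty proper subset of $\mathbb Z_m$, then $Z\cup(Z+1)$ is strictly larger than $Z$. By induction, for nonempty $Z$ and $X\ne\mathbb Z_m$,

$$Z+\{k,k+1,\dots,k+t\}\subset X\quad\Longrightarrow\quad|X|\ge|Z|+t. \tag{5}$$

**Proof of Theorem 3:** (i) If $\rho\ge m$, use all $m^2$ links. Suppose $\rho<m$. Some term in the expansion of $\det G^{-1}$ is nonzero. Hence the inputs and outputs can be grouped into couples $(u_j,y_j)$ with

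$$(G^{-1})_{jj}\ne0\quad\text{for all }j. \tag{6}$$

The couples may still be numbered in any order. For any such numbering, consider the $\rho m$ links

$$y_j\to u_{j+1},\ \ y_j\to u_{j+2},\ \ \dots,\ \ y_j\to u_{j+\rho},\qquad j\in\mathbb Z_m. \tag{7}$$

Let $(X,Y)$ be a proper cut of (7). Then $\bar Y+\{1,\dots,\rho\}\subset X$, and there are two cases.

Case 1: $\bar Y\subset X$. Then $\bar Y+\{0,\dots,\rho\}\subset X$, so $|X|-|\bar Y|\ge\rho$ by (5).

Case 2: some $j$ lies in both $\bar Y$ and $\bar X$. Then $(G^{-1})_{\bar X,\bar Y}\ne0$ by (6), and $|X|-|\bar Y|\ge\rho-1$ by (5).

In both cases, (4) shows that the cut has rank at least $\rho$. The same holds for every pattern containing (7). By Theorem 1 and Lemma 3, it remains to number the couples so that (7), with at most one more link, contains a matching of $J_0$ with $I_0$.

Call a couple *full* if its input is in $I_0$ and its output is in $J_0$. Call it *opening* if only the condition on its output holds, and *closing* if only the condition on its input holds. Since $|I_0|=|J_0|$, there are equally many opening and closing couples.

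If there is an opening couple, list one opening couple, then all the full couples, and then one closing couple. Continue with the remaining opening and closing couples alternately, and put all other couples last. The links $y_j\to u_{j+1}$, $j\in J_0$, then match $J_0$ with $I_0$.

If there is no opening couple, list the full couples consecutively. When there are any, add one link from the output of the last full couple to the input of the first. This again gives the required matching.

(ii) Construct a hub system with hubs $h_1,\dots,h_m$ and outputs $y_j=*h_j$ as follows.

- For each $a=(i,Y)$, where $i\in\mathbf m$ and $Y$ is a set of $\rho-1$ outputs, take a source $z_a$ driven by $u_i$, whose tuning is a parameter $\theta_a$. It feeds $h_2,\dots,h_m$. Each hub $h_j$ with $j\in Y$ has an absorber with tuning $\theta_a$.
- Take one more source $z_0$ driven by $u_1$, with tuning $0$. It feeds only $h_1$. Each of $h_2,\dots,h_m$ has an absorber with tuning $0$.

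Each $\theta_a$ occurs $\rho$ times. Since $\rho-1<m-1$, each $z_a$ feeds a hub with no absorber of its tuning, and the same is true of $z_0$. Lemma 4 therefore applies. Every input has a source of its own, so $\kappa_0=m$.

The first row of $G$ is nonzero only in its first entry. The submatrix on the indices $2,\dots,m$ becomes diagonal and nonsingular when the coefficients from $z_{(i,Y)}$ to $h_j$, $j\ne i$, are set to zero. So $G$ is nonsingular.

Three kinds of deficient pairs will now be exhibited. The matrix $P_{X,Y}(\lambda)$ has $n+|Y|$ rows, so it is enough to find $|Y|+1$ independent relations among them.

First, let $a=(i,Y)$ and $X=\mathbf m\setminus\{i\}$. In $P_{X,Y}(\theta_a)$ the row of $z_a$ is zero. For each $j\in Y$, the row of the absorber of $h_j$ with tuning $\theta_a$ is a multiple of the row of $y_j$. Thus $(X,Y)$ is deficient at $\theta_a$. It is a cut whenever all links into $u_i$ come from $Y$. Since $Y$ is an arbitrary set of $\rho-1$ outputs, every input needs at least $\rho$ links.

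Second, let $i=1$ and $1\notin Y$, and adjoin the row of $y_1$ to the same matrix. The rows of $y_1$, $z_0$, $h_1$ and the absorbers of $h_1$ are nonzero only in the columns of $z_0$, $h_1$ and those absorbers. They outnumber these columns by one, which gives a further relation, on rows not used before. Thus $(X,Y\cup\{1\})$ is deficient at $\theta_a$. Consequently $u_1$ needs at least $\rho$ links from outputs other than $y_1$.

Third, let $X=Y=\{2,\dots,m\}$. In $P_{X,Y}(0)$ the row of $z_0$ is zero. For each $j\in Y$, the row of the absorber of $h_j$ with tuning $0$ is a multiple of the row of $y_j$. Thus $(X,Y)$ is deficient at $0$, and the link $y_1\to u_1$ is also needed.

Altogether $\kappa\ge\rho m+1$, and equality follows from part (i). ∎

To verify Remark 3, let $(X,Y)$ be a proper cut of the pattern described there. By (5), $|X|-|\bar Y|\ge\rho$, so the cut has rank at least $\rho$ by (4). Up to signs, $P_{X,Y}(0)$ is obtained from $S(p)$ by deleting $|\bar X|$ columns and $|\bar Y|$ rows. Its rank is therefore at least $n+|X|-|\bar Y|\ge n$, and Theorem 1 applies.

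### D. Proof of Theorem 4

For dependence rank one, structural completeness follows from a condition on the loop graph. The sets $I_0$ and $J_0$ below are those of Lemma 3.

**Lemma 5.** *Suppose the system has dependence rank at most one and satisfies (A1) and (A2). If $\mathcal F$ contains a matching of $J_0$ with $I_0$, and every arc of $\mathbb G_{\mathcal F}$ lies on a cycle, then $\mathcal F$ is structurally complete.*

**Proof of Lemma 5:** By Theorem 1 and Lemma 3, only cuts with $G_{Y,X}=0$ need to be considered. For such a cut, no arc leaves the vertex set formed by the inputs in $X$ and the outputs in $\bar Y$. Since every arc lies on a cycle, no arc enters this set either. Hence $G_{\bar Y,\bar X}=0$, and $G$ is the direct sum of $G_{\bar Y,X}$ and $G_{Y,\bar X}$.

Let $(C_1,A_1,B_1)$ and $(C_2,A_2,B_2)$ be minimal realizations of these two blocks over $\mathbb K$. Their direct sum is minimal, and is therefore similar to $(C,A,B)$. It follows that for every $\lambda$,

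$$\operatorname{rank}P_{X,Y}(\lambda)=\operatorname{rank}\begin{bmatrix}\lambda I-A_1&B_1\end{bmatrix}+\operatorname{rank}\begin{bmatrix}\lambda I-A_2\\ C_2\end{bmatrix}=n.$$

So the cut is not deficient. ∎

For the next lemma, assume (A1), and suppose that $m\ge l$, that $B$ has no zero column, and that $C$ has no zero row. By (A1), $G$ then has no zero column or row.

Let $I_1\triangleq\mathbf m\setminus I_0$. An *assignment* is a surjection $\tau:\mathbf m\to\mathbf l$ which maps $I_0$ onto $J_0$. Its pattern consists of the $m$ links $y_{\tau(i)}\to u_i$, and is a multi-channel pattern with one output in each channel. In its loop graph, every vertex has an incoming arc and an outgoing arc. An *exchange* interchanges $\tau(i)$ and $\tau(i')$, where $i$ and $i'$ are both in $I_0$ or both in $I_1$.

**Lemma 6.** *By at most $m+l$ exchanges, none of which destroys the reachability of one vertex from another, any assignment can be transformed into one whose loop graph has one of the following properties.*

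*(a) Every arc lies on a cycle.*

*(b) There are exactly two cyclic components. Every vertex is reachable from one of them, called initial, and every vertex can reach the other, called final. One of the two, denoted by $\Gamma_0$, consists exactly of the inputs in $I_0$ and the outputs in $J_0$.*

**Proof of Lemma 6:** Suppose $u_i$ and $u_{i'}$ lie in different cyclic components, with $i$ and $i'$ both in $I_0$ or both in $I_1$. The only arc into $u_i$ is its link. Its component therefore contains a path from $u_i$ to $y_{\tau(i)}$ which uses neither of the links into $u_i$ and $u_{i'}$. The same holds for $i'$.

After $\tau(i)$ and $\tau(i')$ are exchanged, these two paths and the two new links form one cycle. So no reachability is lost, and the number of strongly connected components decreases. Repeat this step as long as possible.

At the end, the inputs of $I_0$ which lie on cycles are all in one component, and the same is true of $I_1$. Every cycle contains an input, so there are at most two cyclic components.

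A component which no arc enters, or which no arc leaves, is cyclic, because every vertex has arcs in both directions. If there is only one cyclic component, the graph is therefore strongly connected. If there are two and neither can reach the other, they make up the whole graph, and (a) holds.

In the remaining case one of them is initial and the other is final. One contains only inputs from $I_0$, and the other only inputs from $I_1$. By Lemma 3, the former contains all the inputs in $I_0$ and all the outputs in $J_0$. It contains no other output, since each of its outputs must be linked to one of its inputs. This is (b). ∎

The proof of part (iii) uses the classical graphical condition.

**Proposition 2** [6]. *Under Lin's assumption, form the directed graph on the states, inputs and outputs whose arcs are the nonzero entries of $A$, $B$, $C$ and the links of a pattern. The pattern is structurally complete if and only if the states can be covered by vertex-disjoint cycles, and each state lies in a strongly connected component which contains a link.*

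**Proof of Theorem 4:** Transposing the system interchanges inputs and outputs, reverses the loop graph, and preserves all hypotheses and conclusions. It may therefore be assumed in (i) and (ii) that there are at least as many inputs as outputs.

(i) Retain only the given inputs and outputs, and discard zero columns of $B$ and zero rows of $C$. Apply Lemma 6 to any assignment. In case (a), its pattern is structurally complete by Lemma 5. In case (b), add one link from an output of the final component to an input of the initial component. The loop graph becomes strongly connected, and Lemma 5 applies again. At most $\max\{m',l'\}+1$ links are used. Taking $m'=m^*$ and $l'=l^*$, and using (3), proves (i).

(ii) Every multi-channel pattern has at least $m$ links. If $J_0=\mathbf l$, case (b) of Lemma 6 cannot occur, because the second cyclic component would contain no output. Then $m$ links suffice.

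Suppose $J_0\ne\mathbf l$. Start from an assignment with $\tau(I_1)=\mathbf l\setminus J_0$, a property which exchanges preserve. If Lemma 6 leads to case (a), then again $m$ links suffice. Assume that it leads to case (b), and note that no link enters or leaves $\Gamma_0$.

Case 1: $\Gamma_0$ is final and $m>l$. Some arc $u_i\to y_j$ enters $\Gamma_0$, where $i\in I_1$ and $j\in J_0$. Start again from an assignment with

$$\tau(i)=j,\qquad \tau(I_1\setminus\{i\})=\mathbf l\setminus J_0,$$

which exists because $m>l$. Now $u_i$ and $y_j$ lie on a common cycle, and they stay in the same component under the exchanges of Lemma 6. This excludes (b), so $m$ links suffice.

Case 2: $\Gamma_0$ is initial. Choose a link $y'\to u$ in $\Gamma_0$. It is claimed that there are an output $y$ in the final component and an output $y''\notin\{y,y'\}$ such that $y''$ is reachable from $u$ without passing through $y$.

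If $|J_0|\ge2$, take for $y''$ another output in $\Gamma_0$. Otherwise $\Gamma_0=\{u,y'\}$, and every arc leaving $\Gamma_0$ starts at $u$. If the claim failed, the final component would have a single output $y$, and $u\to y$ would be the only arc leaving $\Gamma_0$. Every vertex outside $\Gamma_0$ would then be reachable from $y$, and would lie in the final component. This would give $l=2$, a contradiction.

Now let all links which start at $y$ start at $y''$ instead, and add the link $y\to u$. The result is a multi-channel pattern with $m+1$ links. One channel consists of $u$, $y$ and $y'$, and every other channel has a single output. The matching of $J_0$ with $I_0$ is untouched.

Every vertex can still reach $y$, since a shortest path to $y$ uses no link out of $y$. Hence every vertex can reach $u$. In turn, $u$ can reach $y''$, and through it all inputs which were formerly linked to $y$. Since $u$ could reach every vertex before the change, it still can. The loop graph is thus strongly connected, and Lemma 5 applies.

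Case 3: $\Gamma_0$ is final and $m=l$. Here $\tau$ is a bijection, and transposition reduces this case to Case 2.

(iii) The conditions of Proposition 2 can be checked in polynomial time, so the problem is in NP. Hardness is shown by reduction from set cover. Let $E_1,\dots,E_t$, $t\ge2$, be nonempty sets with union $E$, and let $1\le b\le t$. The question is whether $b$ of these sets cover $E$.

Take inputs $u_0,\dots,u_t$, outputs $y_0,\dots,y_t$, a state $x_0$, and two states $x_e$ and $x'_e$ for each $e\in E$. Give an independent parameter to each of the following arcs:

- $u_0\to x_0$, and $x_0\to y_j$ for $j=0$ and for $b<j\le t$;
- $x_e\to x'_e$ and $x'_e\to x_e$ for each $e\in E$;
- $u_i\to x_e$ whenever $e\in E_i$, and $x_e\to y_j$ for each $e\in E$ and $1\le j\le b$.

The pattern with all links satisfies Proposition 2, so (A1) holds. The other hypotheses of (ii) are evident.

In any cover of the states by disjoint cycles, $x'_e$ must lie on its two-cycle with $x_e$. The cycle through $x_0$ therefore contains no other state. So a pairing satisfies the first condition of Proposition 2 exactly when $u_0$ is paired with an output which reads $x_0$.

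For such a pairing, $x_0$ is not reachable from any $x_e$, so the only outputs reachable from $x_e$ are $y_1,\dots,y_b$. The second condition then holds exactly when the $b$ inputs paired with $y_1,\dots,y_b$ correspond to sets which cover $E$. Any $b$ of the inputs $u_1,\dots,u_t$ can be paired with these outputs. Hence a structurally complete pairing exists if and only if the cover exists. ∎

## VI. Concluding Remarks

For structurally controllable and observable systems without nonzero constant eigenvalues, the number of feedback links needed for structural completeness has been bounded in terms of the rank with which the parameters enter. For rank one, the bound is within one link of the optimum for every system. For square nonsingular systems, the worst case has been found exactly.

The results assume that all links are available and have equal cost, and they say nothing about the order or robustness of the resulting controllers. Three questions remain open:

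1. What is the best factor in Theorem 2(i)? By Theorem 3(ii), it lies between $\rho$ and $2\rho+1$.
2. What are the sharp bounds when a prescribed number of nonzero constant eigenvalues is allowed?
3. Can the bounds be improved for systems with few states? For large $\rho$, the examples in Theorem 3(ii) have many more states than inputs.
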